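\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Corr}{\mathrm{Corr}_{\leq D}}
\newcommand{\Loc}{\mathrm{Loc}}

\title{The computational threshold for clustering unbalanced\\ Gaussian mixtures in moderate dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $n$ points of $\R^d$ in standard Gaussian noise. We ask when a polynomial-time procedure can locate and tell apart the groups that contain at least $m\geq d$ points, if nothing is assumed on the number, the sizes or the positions of the other groups. For balanced mixtures, Carpentier and Verzelen exhibited a low-degree barrier with a rate in $n^{-1/4}$. We show that imbalance changes the exponents. We determine the threshold for all $d\leq m\leq n$, up to a factor $n^{o(1)}$, through a low-degree lower bound and a matching polynomial-time algorithm. With $\kappa=n/m$ and $d\geq\kappa^2$, the critical squared separation is $\sqrt d\wedge(1+\sqrt{d\kappa^2/n}+\kappa^{3/4}n^{-1/8})$, up to logarithmic factors. In particular, for $n^{1/3}\leq d\leq n^{2/3}$, the critical group size at polylogarithmic separation is $n^{5/6}$. The algorithm has no tuning parameter and applies to any point cloud, which it denoises at the scale of its nearest-neighbour radii.
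\end{abstract}

\section{Introduction}

The computational theory of Gaussian clustering has mostly been developed for groups of comparable sizes. Yet a data set often consists of a few large groups surrounded by many small ones and by isolated points. The small groups cannot be recovered. We study how much their presence slows down the recovery of the large ones.

\paragraph{Set-up.} For unknown and arbitrary $X_1,\ldots,X_n\in\R^d$, we observe
\begin{equation}\label{eq:model}
Y_i=X_i+Z_i,\qquad Z_1,\ldots,Z_n\ \text{i.i.d. }\mathcal N(0,I_d).
\end{equation}
A \emph{group} is a maximal set of indices with the same mean. Given a size $m$, we want to estimate $X_i$ for every $i$ whose group has at least $m$ elements, and to decide whether two such indices are in the same group. Throughout,
\[
d\leq m\leq n,\qquad \kappa:=\frac nm,\qquad \theta:=1\wedge\frac{n}{m^2},\qquad L:=\log n .
\]
For a balanced mixture with $K$ groups, $\kappa$ is of order $K$, and $m\geq d$ is the moderate-dimensional regime $n\gtrsim dK$. We assume that $n$ exceeds a large numerical constant. The letter $C$ denotes numerical constants, and $\|\cdot\|$ is the Euclidean norm of a vector or a tensor.

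\subsection{State of the art}

\paragraph{Balanced mixtures.} Write $\Delta$ for the separation between the means, and ignore logarithmic factors. Pairwise distances reveal the groups when $\Delta^2\geq\sqrt d$. Even, Giraud and Verzelen \cite{EGV24,EGV25} proved that low-degree polynomials fail below $\sqrt d\wedge\sqrt{dK^2/n}$, and that this is tight for $n\leq dK$. For $d\geq K$, Carpentier and Verzelen \cite{CV26a} found a further barrier at $\sqrt K\wedge(K/n^{1/4})$, using means whose second moment is uninformative. They conjectured that polynomial-time clustering is possible as soon as
\begin{equation}\label{eq:conj}
\Delta^2\geq 1+\Big(\sqrt{dK^2/n}+K/n^{1/4}\Big)\wedge\sqrt d .
\end{equation}
They later studied $K>d$, for algebraic means \cite{CV26b} and for Gaussian means \cite{CV26c}. For general means, Liu and Li \cite{LL22} cluster at polylogarithmic separation, with a sample size that is an unspecified polynomial in $d$, $K$ and the inverse of the smallest weight. See also \cite{DK24}.

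\paragraph{Arbitrary backgrounds.} When the other points are unrestricted, one may treat them as outliers and use list-decodable mean estimation. This gives a squared error of order $\kappa$ in polynomial time \cite{CSV17}, and about $\kappa^{1/t}$ with $d^{O(t)}$ samples \cite{DKS18,KSS18}. A polylogarithmic error then needs a quasi-polynomial sample size. For general outliers, statistical query lower bounds rule out a polynomial one \cite{DKS18}. Those outliers, however, need not carry Gaussian noise. Model~\eqref{eq:model} is known in robust statistics as mean-shift contamination \cite{CDRV21}. Diakonikolas, Iakovidis, Kane and Pittas \cite{DIKP25} give an efficient estimator for it when the group holds a majority of the points.

\subsection{Open problems and our contribution}

\paragraph{Open problems.} In the instances of \cite{CV26a}, each group is hidden from spectral methods by the other groups, which resemble it. A background made of many small groups has far more freedom. This suggests two questions.
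\begin{enumerate}
\item Is the difficulty of finding a group of size $m$ still given by~\eqref{eq:conj}, with $K$ replaced by $n/m$?
\item If not, what is the threshold, and which procedure attains it?
\end{enumerate}

\paragraph{Main contribution.} The answer to the first question is negative. We show that the threshold is
\begin{equation}\label{eq:Gamma}
\Gamma(m):=\sup_{t\geq1}\Gamma_t,\qquad \Gamma_1:=\sqrt{d\theta},\qquad
\Gamma_t:=\Big(\sqrt d\;\theta^{\frac1{2t}}\Big)\wedge\Big(\kappa^{\frac1{2t-2}}\,\theta^{\frac1{4t}}\Big)\quad(t\geq2).
\end{equation}
The term $\Gamma_t$ is the price to pay when the background erases all moments of order less than $2t$. Since $\Gamma_t\to1$, we have $\Gamma\geq1$. Also,
\begin{equation}\label{eq:Gammabar}
\Gamma(m)\leq\overline\Gamma(m):=\sqrt d\wedge\Big(1\vee\sqrt{d\theta}\vee\kappa^{1/2}\theta^{1/8}\Big),
\end{equation}
because $\Gamma_t\leq(\kappa^{1/2}\theta^{1/8})^{2/t}$ for $t\geq2$. Equality holds when $d\geq\kappa^2$, as one sees from $t=1,2$. For $m\geq\sqrt n$, the last term in~\eqref{eq:Gammabar} equals $\kappa^{3/4}/n^{1/8}$. It replaces the term $K/n^{1/4}$ of~\eqref{eq:conj}.

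Theorem~\ref{thm:LB} shows that low-degree polynomials fail when $\Delta^2$ is below $\Gamma$ by a polylogarithmic factor. Theorem~\ref{thm:UB} gives a polynomial-time estimator whose squared error is at most $n^{o(1)}\Gamma$, and at most $\overline\Gamma$ times a polylogarithmic factor, for every configuration of the means.

For $d\geq2$, we have $\Gamma(m)=1$ exactly when $m$ is at least
\[
m_*:=\sup_{t\geq1}\ \sqrt{nd^t}\wedge n^{\frac{3t-1}{4t-2}} .
\]
As the dimension decreases, this critical size passes through plateaus at $n^{5/6},n^{4/5},n^{11/14},\ldots$ The first one covers $n^{1/3}\leq d\leq n^{2/3}$. For instance, let $d=\sqrt n$ and $m=n^{4/5}$. A balanced mixture can then be clustered at polylogarithmic separation (Theorem~\ref{thm:finite}), whereas an unbalanced one may require $\Delta^2$ of order $n^{1/40}$.

\subsection{Low-degree polynomial framework}

Put a prior on $X$ and let $x$ be a real function of the latent variables. The low-degree correlation is
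\[
\Corr(x):=\sup\big\{\E[xf(Y)]:\ \deg f\leq D,\ \E[f(Y)^2]\leq1\big\}.
\]
The smallest mean squared error of a polynomial of degree at most $D$ equals $\E[x^2]-\Corr^2(x)$. Failure at polylogarithmic degree is widely used as evidence of computational hardness \cite{Wei25}. It is not a proof of hardness, and the heuristic has known exceptions \cite{BHJK25}.

We use Theorem 2.2 of Schramm and Wein \cite{SW22}, written with generating functions. If $(x,X)$ is independent of $Z$ and has finite moments, then
\begin{equation}\label{eq:SW}
\Corr^2(x)\leq\sum_{|\alpha|\leq D}\alpha!\,F_\alpha^2,\qquad\text{where}\qquad
\sum_\alpha F_\alpha u^\alpha=\frac{\E[xe^{\langle u,X\rangle}]}{\E[e^{\langle u,X\rangle}]}
\end{equation}
as formal power series in $u\in\R^{n\times d}$.

\subsection{Further related literature}

\paragraph{Sources of the techniques.} Matching moments along a hidden direction goes back to \cite{DKS17,DKS18}. Nested subspaces of tensors were introduced in \cite{LL22}. Repeated reduction of the dimension, driven by a bound of order $\sqrt d$ on the trace of a second moment matrix, appears in \cite{DIKP25}. Lemma~\ref{lem:halve} carries this idea to tensors of any order, with the sharp sample size. Filtering with polynomials comes from \cite{DKS18}, and the potential in Lemma~\ref{lem:center} is of the kind used in \cite{DKKLT22}.

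\paragraph{Denoising.} Fefferman et al.\ \cite{FGLMN26} study~\eqref{eq:model} when the clean points are drawn from a manifold or, more generally, satisfy a lower-mass condition. Our guarantees are deterministic in $X$ and concern scales above the noise level.

\subsection{Organization of the manuscript}

The theorems are stated in Section~\ref{sec:main}. Section~\ref{sec:LBover} builds the hard prior and Section~\ref{sec:UBover} builds the estimator. Section~\ref{sec:disc} discusses limitations. Sections~\ref{sec:LBproof} and~\ref{sec:UBproof} contain the proofs.

\section{Model and main results}\label{sec:main}

\paragraph{Low-degree lower bound.} The hard instances are well-separated mixtures made of two large groups and many singletons. The first two observations are known to lie in the large groups.

\begin{theorem}[Low-degree lower bound]\label{thm:LB}
Let $d\leq m\leq n$, let $D\geq\log n$ be an integer, and assume that $1\leq\Delta^2\leq D^{-10}\,\Gamma(m)$. There is a prior under which $X_1=b_1\Delta v$ and $X_2=b_2\Delta v$, for a random unit vector $v$ and independent uniform signs $b_1,b_2$, and such that the following holds.
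\begin{itemize}
\item[(i)] With probability at least $1-1/n$, each of the means $\Delta v$ and $-\Delta v$ is shared by at least $m$ indices, and any two distinct means are at distance at least $\Delta/2$.
\item[(ii)] Polynomials of degree at most $D$ can neither locate nor compare the first two points:
\[
\inf_{\deg f\leq D}\E\|f(Y)-X_1\|^2\geq\Delta^2-\frac1D,\qquad
\inf_{\deg f\leq D}\E\big(f(Y)-b_1b_2\big)^2\geq1-\frac1D .
\]
\end{itemize}
\end{theorem}

The estimator $f=0$ has risks $\Delta^2$ and $1$, so it is essentially optimal among these polynomials.

\paragraph{Matching upper bound.} Let $r_i(m)$ be the smallest $r$ such that $\|X_j-X_i\|\leq r$ for at least $m$ indices $j$. It vanishes when the group of $i$ has at least $m$ elements. Running times count real arithmetic operations, Gaussian draws and eigendecompositions.

\begin{theorem}[Polynomial-time upper bound]\label{thm:UB}
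There is a randomized estimator $\hat X$, computed from $Y$ alone in time polynomial in $n$, with the following property. For any $X_1,\ldots,X_n$, with probability at least $1-1/n$, for all $i\in[n]$ and all $d\leq m\leq n$,
\begin{equation}\label{eq:UB}
\|\hat X_i-X_i\|^2\leq\big(1+r_i(m)^2\big)\,\mathcal R(m),\qquad
\mathcal R(m):=\Big(L^{30}\,\overline\Gamma(m)\Big)\wedge\Big(e^{C\sqrt{L\log L}}\,\Gamma(m)\Big).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
The following statements hold on the event of Theorem~\ref{thm:UB}.
\begin{itemize}
\item[(i)] Suppose that the means of the groups of size at least $m$ are pairwise at squared distance more than $16\mathcal R(m)$. For $i,j$ in such groups, $X_i=X_j$ if and only if $\|\hat X_i-\hat X_j\|^2\leq4\mathcal R(m)$.
\item[(ii)] Suppose that $d\leq n$ and that the $X_i$ are covered by $N$ balls of radius $r$. Then $\|\hat X_i-X_i\|^2\leq L^{30}(1+4r^2)$ for all but a fraction $N(\sqrt{d/n}\vee n^{-1/6})$ of the indices.
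\end{itemize}
\end{corollary}

Part (i) is the triangle inequality. For (ii), take $m=\lceil\sqrt{nd}\vee n^{5/6}\rceil$, so that $\overline\Gamma(m)=1$, and discard the balls that hold fewer than $m$ points. No smoothness or separation is needed.

The same estimator adapts to the number of groups when this number is small.

\begin{theorem}[Few groups]\label{thm:finite}
If there are at most $K$ groups, then Theorem~\ref{thm:UB} also holds with $\mathcal R(m)$ replaced by
\[
L^{30}\Big[\sqrt d\wedge\Big(1\vee\sqrt{d\theta}\vee\big(\theta K(K\wedge d)\big)^{1/4}\Big)\Big].
\]
\end{theorem}

For balanced groups and $d\geq K$, this is condition~\eqref{eq:conj}. The range $m<d$ is covered by \cite{EGV25}, so the conjecture of \cite{CV26a} follows as a by-product. Comparing Theorems~\ref{thm:LB} and~\ref{thm:finite} shows that imbalance alone can raise the threshold by a polynomial factor.

\section{Proof overview for the lower bound}\label{sec:LBover}

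We plant two groups at $\pm\Delta v$, and we deform a diffuse background so that it cancels their moments of order less than $2t$. If the background has variance $\tau$ per coordinate, it can absorb these moments when $(\Delta^2/\tau)^{t-1}\ll\kappa$. In dimension $p$, its points would be recognized by their norms unless $\tau\ll p^{-1/2}$. These two constraints cap the dimension that we can use, which explains the second term in $\Gamma_t$.

Cancelling the moments along $v$ is not enough. The groups have no spread orthogonally to $v$, while the background has some. A second moment matrix reweighted by $\|Y_j\|^2$ would detect this difference. We therefore mix several variances, and we write variance zero as a signed combination of them.

\subsection{Construction of the prior}

Under the assumptions of Theorem~\ref{thm:LB} we have $\Gamma>1$, so the supremum in~\eqref{eq:Gamma} is attained at some $t$. Set $d_1:=d$, and $d_t:=d\wedge(\kappa^{1/(t-1)}\theta^{-1/(2t)})$ for $t\geq2$, so that $\Gamma_t=\sqrt{d_t}\,\theta^{1/(2t)}$. Define
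\[
p:=\lceil d_t\rceil,\qquad w:=\frac4\kappa,\qquad \tau:=\frac1{D^4\sqrt p},\qquad \tau_l:=l^2\tau\quad(l\in[D]).
\]
All means will lie in $\R^p\subset\R^d$. The Lagrange weights for extrapolating from the nodes $\tau_l$ to $0$ are
\[
a_l:=\prod_{k\in[D]\setminus\{l\}}\frac{k^2}{k^2-l^2}=2(-1)^{l-1}\binom{2D}{D+l}\Big/\binom{2D}{D}.
\]
Hence
\begin{equation}\label{eq:extrap}
|a_l|\leq2,\qquad \sum_la_l=1,\qquad \sum_la_l\tau_l^k=0\quad(1\leq k<D).
\end{equation}
With $P_k$ the Legendre polynomials, let
\[
g(s):=\frac{\mathbf 1\{|s|\leq\sqrt\tau\}}{\sqrt\tau}\sum_{k=0,2,\ldots,2t-2}\frac{2k+1}{2}\,P_k\Big(\frac{\Delta}{\sqrt\tau}\Big)P_k\Big(\frac s{\sqrt\tau}\Big).
\]
By orthogonality of the $P_k$, the signed density $g$ has the same moments as $\frac12(\delta_\Delta+\delta_{-\Delta})$ up to order $2t-1$. Let $\varphi_{\tau_l}$ be the density of $\mathcal N(0,\tau_l)$. For a unit vector $v$, decompose $\R^p=\R v\oplus v^\perp$ and set
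\begin{equation}\label{eq:nu}
\nu_v:=\frac w2\big(\delta_{\Delta v}+\delta_{-\Delta v}\big)+\sum_{l=1}^D\Big(\frac{\varphi_{\tau_l}(s)}{D}-w\,a_l\,g(s)\Big)ds\otimes\mathcal N(0,\tau_lI_{v^\perp}).
\end{equation}
The prior draws $v$ uniformly on the unit sphere of $\R^p$, sets $X_1=b_1\Delta v$ and $X_2=b_2\Delta v$, and draws $X_3,\ldots,X_n$ independently from $\nu_v$.

\begin{lemma}\label{lem:prior}
The measure $\nu_v$ is a probability distribution, and Theorem~\ref{thm:LB}(i) holds. Moreover, up to terms of degree larger than $D$ in $u\in\R^p$,
\[
\int e^{\langle u,y\rangle}d\nu_v(y)=M_0(u)+w\,h(\langle v,u\rangle),\qquad M_0(u):=\frac1D\sum_le^{\tau_l\|u\|^2/2},
\]
where $h(s)=\sum_{k\geq2t}h_ks^k/k!$ and $|h_k|\leq16^t\Delta^k$.
\end{lemma}

\subsection{A submultiplicative norm}

We bound the ratio in~\eqref{eq:SW} as a whole. Work with power series modulo terms of degree larger than $D$. Write such a series as $F(u)=\sum_{k\leq D}\langle F_k,u^{\otimes k}\rangle$ with symmetric tensors $F_k$, and set
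\[
\|F\|_*:=\sum_{k=0}^DD^{k/2}\|F_k\|.
\]

\begin{lemma}\label{lem:norm}
We have $\|FF'\|_*\leq\|F\|_*\|F'\|_*$ and $\sum_{|\alpha|\leq D}\alpha!F_\alpha^2\leq\|F\|_*^2$. If $\|F-1\|_*\leq1/2$, then $\|1/F\|_*\leq2$.
\end{lemma}

It then suffices to bound the numerator and the denominator of~\eqref{eq:SW} separately, after dividing both by $\prod_{j\geq3}M_0(u_j)$.

\section{Proof overview for the upper bound}\label{sec:UBover}

\subsection{Copies, rounds and cuts}

A Gaussian observation with known variance can be split into $Q$ independent copies, with the same mean and $Q$ times the variance; see for instance \cite[Section 4.2]{CV26a}. After rescaling, we may therefore work in the following setting. We have $Q=\lceil L^6\rceil$ independent copies of~\eqref{eq:model}, and an index $i$ such that
\[
G:=\{j:\|X_j-X_i\|\leq1\}
\]
has at least $m\geq d$ elements. A copy is \emph{fresh} if it has not been used yet. We write w.h.p.\ for ``with probability at least $1-n^{-10}$, conditionally on all earlier steps''.

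The procedure runs in rounds. A round starts from a set $S_0\supset G$, initially $[n]$. It may stop with a \emph{cut}, that is, a subset of $S_0$ that contains $i$ and has size at most $|S_0|/2$. The next round then starts from the cut. We will show that cuts contain $G$, and that a round without a cut has located $X_i$.

The basic operation is the following. Given a set $S$, a matrix $W\succeq0$ with $\tr W=1$ and a fresh copy $Y'$, let
\[
\Loc(S,W):=\{j\in S:\|W^{1/2}(Y'_j-Y'_i)\|\leq b\},\qquad b:=C\sqrt L .
\]
By Gaussian concentration, $\|W^{1/2}Z_j'\|\leq b/3$ for all $j$ with probability at least $1-n^{-20}$. On this event,
\begin{equation}\label{eq:loc}
G\cap S\subset\Loc(S,W)\subset\{j:\|W^{1/2}(X_j-X_i)\|\leq2b\}.
\end{equation}

\begin{lemma}[Centering]\label{lem:center}
Using $O(L^2)$ copies, one can compute $c\in\R^d$ and a set $S$ with $i\in S\subset S_0$ such that, w.h.p., $G\subset S$ and
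\[
\Big\|\sum_{j\in S}(X_j-c)(X_j-c)^\top\Big\|_{op}\leq CL|S_0| .
\]
\end{lemma}

In the rest of the round, we write $x_j:=X_j-c$ and $R:=\|x_i\|$. Along any direction, most points of $S$ are close to $c$. A direction along which $x_i$ is large therefore yields a cut. The next lemma shows that a multilinear form that is large on a point of $G$ yields such a direction.

\begin{lemma}[Probing]\label{lem:probe}
Let $A$ be an $r$-linear form on $\R^d$, with $r\leq4L$. Assume that $A$ can be evaluated in polynomial time and that its norm $\|A\|$ is known. A routine $\mathrm{Probe}(A)$, which uses $O(L^2)$ copies, returns either a cut or a set $F\subset S$. W.h.p., the returned set contains $G$ and, in the second case,
\[
\E\big[A(x_j+g^1,\ldots,x_j+g^r)^2\big]^{1/2}\leq L^{4r}\|A\|\qquad\text{for all }j\in F,
\]
where the expectation is over independent standard Gaussian vectors $g^1,\ldots,g^r$.
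\end{lemma}

\subsection{Shrinking and lifting subspaces of tensors}

If $R>0$, let $e:=x_i/R$. For a subspace $V\subset(\R^d)^{\otimes t}$, let $\varepsilon(V)$ be the distance from $e^{\otimes t}$ to $V$. Our subspaces are nested, in the sense that $V_t\subset V_{t-1}\otimes\R^d$. Each is stored through an orthonormal basis expressed in the basis of $V_{t-1}\otimes\R^d$. The coordinates of the projection of $y^1\otimes\cdots\otimes y^t$ on $V_t$ can then be computed recursively, in polynomial time.

\begin{lemma}[Halving]\label{lem:halve}
Let $t\leq2L$ and let $V\subset(\R^d)^{\otimes t}$ have dimension $1\leq N\leq36n$. A routine $\mathrm{Halve}(V)$, which uses $O(L^2)$ copies, returns either a cut or a subspace $V'\subset V$ of dimension $\lfloor N/2\rfloor$. W.h.p., a cut contains $G$. In the second case, w.h.p.\ and if $R\geq t$,
\[
\varepsilon(V')\leq\varepsilon(V)+\frac{2t}R+\left[\frac{L^{15t}}{mR^{2t}}\Big(\frac n{\sqrt N}+\sqrt{nN}\Big)\right]^{1/2}.
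\]
If there are at most $K$ groups and $N>4K$, the term $n/\sqrt N$ can be omitted.
\end{lemma}

The term $\sqrt{nN}$ is the sampling noise, and it limits the dimension from which we can start. The term $n/\sqrt N$ is the contribution of the background, and it limits the dimension that we can reach. Once this dimension is reached, we raise the order of the tensors. The simplest way is to pass to $V_{t-1}\otimes V_1$. In small dimension this is wasteful, and we exploit the symmetry of $e^{\otimes t}$ through a robust form of the Loomis--Whitney inequality.

\begin{lemma}[Lifting]\label{lem:lift}
Let $2\leq t\leq2L$ and $V\subset(\R^d)^{\otimes(t-1)}$. Without using the data, one can compute a subspace $\mathrm{Lift}(V)\subset V\otimes\R^d$ such that
\[
\dim\mathrm{Lift}(V)\leq(6\dim V)^{\frac t{t-1}},\qquad \varepsilon(\mathrm{Lift}(V))\leq L^2\varepsilon(V).
\]
\end{lemma}

All the routines above run in polynomial time.

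\subsection{The procedure}

We use three variants, each with its own scale $\gamma\geq2$ and its own way of raising the order:
\begin{align*}
\text{(a)}\quad&\gamma=2\big(1\vee\sqrt{d\theta}\vee\kappa^{1/2}\theta^{1/8}\big), & V_t^+&=V_{t-1}\otimes V_1;\\
\text{(b)}\quad&\gamma=\Gamma(m)\vee e^{\sqrt{L\log L}}, & V_t^+&=\mathrm{Lift}(V_{t-1});\\
\text{(c)}\quad&\gamma=2\big(1\vee\sqrt{d\theta}\vee(\theta K(K\wedge d))^{1/4}\big), & V_t^+&=V_{t-1}\otimes V_1.
\end{align*}
In all cases $V_1^+=\R^d$. The target dimension is $N_t:=\kappa^2\gamma^{-2t}$ in (a) and (b), and $N_t:=(\kappa^2\gamma^{-2t})\wedge4K$ in (c). Let $T\leq2L$ be the first $t$ with $\gamma^t>\kappa$, so that $N_T<1$. A round consists of the steps below, and it is abandoned as soon as a cut appears.
\begin{enumerate}
\item Compute $(S,c)$ by Lemma~\ref{lem:center}.
\item Run $\mathrm{Probe}$ on the bilinear form $\langle y,y'\rangle$.
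\item If $m^2\geq n$, then for $t=1,\ldots,T$, form $V_t^+$ and apply $\mathrm{Halve}$ until the dimension is at most $N_t$. Call the result $V_t$.
\item Output $c$ and terminate.
\end{enumerate}
If $R$ were large, each step would keep $e^{\otimes t}$ close to the current subspace. This is impossible because $V_T=\{0\}$. Thus a large $R$ forces a cut.

\begin{proposition}\label{prop:core}
The procedure runs in polynomial time and uses at most $Q$ copies. With probability at least $1-n^{-9}$, its output satisfies $\|c-X_i\|^2\leq L^8\sqrt d$. If $m^2\geq n$, then on the same event $\|c-X_i\|^2$ is also at most $L^{22}\gamma$ in variant (a), at most $e^{C\sqrt{L\log L}}\gamma$ in variant (b), and at most $L^{22}\gamma$ in variant (c) if there are at most $K$ groups.
\end{proposition}

\section{Discussions}\label{sec:disc}

\paragraph{The barrier is computational.} For $m\geq\sqrt{nd}$, exhaustive search locates every group of size $m$ within $C\sqrt L$, by the resilience argument of \cite{SCV18}. Call a set of $m$ indices coherent if the average of the observations over each of its subsets of size at least $m^2/(2n)$ is within $C\sqrt L$ of its overall average. By a union bound, $m$ points of one group form a coherent set with high probability. Take a maximal family of coherent sets whose pairwise intersections have size less than $m^2/(2n)$. It has at most $2\kappa$ members by the Cauchy--Schwarz inequality, and by maximality one of their averages is within $C\sqrt L$ of the mean of the group. The selection step of Section~\ref{sec:final} then applies. For $n^{1/3}\leq d\ll n^{2/3}$, the range $\sqrt{nd}\leq m\ll n^{5/6}$ is thus statistically easy and low-degree hard.

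\paragraph{Open problems.} When $\Gamma$ is much smaller than $\overline\Gamma$, our two bounds differ by a subpolynomial rather than a polylogarithmic factor. This comes from the factor $L^2$ lost at each use of Lemma~\ref{lem:lift}. For approximate groups, we do not know whether the product in~\eqref{eq:UB} can be replaced by a sum. We have settled the worst case over the number of groups, but not the exact dependence on $K$ between the balanced case and $K$ of order $n$. Finally, the splitting into copies requires Gaussian noise of known variance, and we have not tried to optimize the running time.

\section{Proof of the low-degree lower bound}\label{sec:LBproof}

We first record consequences of the assumption $1\leq\Delta^2\leq D^{-10}\sqrt{d_t}\,\theta^{1/(2t)}$. Since $d_t\leq p\leq2d_t$,
\begin{equation}\label{eq:facts}
\frac{\Delta^2}{\sqrt p}\leq D^{-10}\theta^{\frac1{2t}},\qquad m\geq d\geq p\geq D^{20},\qquad
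\Delta^2\sqrt p\leq2D^{-10}\kappa^{\frac1{t-1}}\ \text{ if }t\geq2 .
\end{equation}
If $t=1$, then $\kappa\geq d\theta\geq D^{20}$, because $d\leq m$. If $t\geq2$, then $\kappa\geq\Gamma_t^{2t-2}\geq D^{20(t-1)}$. In both cases $\kappa\geq D^{20}$ and $t\leq D$.

\subsection{Proof of Lemma~\ref{lem:prior}}

\paragraph{Positivity.} We have $|P_k|\leq1$ on $[-1,1]$, and $|P_k(y)|\leq(2y)^k$ for $y\geq1$. Therefore
\[
|g|\leq t^2\tau^{-1/2}B,\qquad B:=(4\Delta^2/\tau)^{t-1}.
\]
On the support of $g$, $\varphi_{\tau_l}\geq1/(5D\sqrt\tau)$. By~\eqref{eq:extrap} and $t\leq D$, each density in~\eqref{eq:nu} is nonnegative provided $40D^4B\leq\kappa$. For $t=1$ this holds because $B=1$. For $t\geq2$, it follows from $B\leq(8D^{-6})^{t-1}\kappa$, which is a consequence of~\eqref{eq:facts}. The total mass of $\nu_v$ is $w+1-w\sum_la_l\int g=1$.

\paragraph{Sizes and separation.} Each atom has mass $2m/n$, and $m\geq L^{20}$. By Chernoff's bound, both atoms are drawn at least $m$ times with probability at least $1-n^{-2}$. Outside $[-\sqrt\tau,\sqrt\tau]$, the densities in~\eqref{eq:nu} are unperturbed. So the probability that a given $X_j$ comes from the background and has $|\langle v,X_j\rangle|>1/2$ is at most $2e^{-1/(8\tau_D)}\leq n^{-3}$. Apart from this event, background points are at distance at least $\Delta/2$ from $\pm\Delta v$.

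Given their indices $l$ and $l'$, two background points differ on $v^\perp$ by a vector $\mathcal N(0,(\tau_l+\tau_{l'})I_{p-1})$. With probability at least $1-e^{-p/C}\geq1-n^{-4}$, its squared norm is at least $\tau(p-1)$, which exceeds $\Delta^2$ by~\eqref{eq:facts}. A union bound proves (i).

\paragraph{Laplace transform.} Put $s=\langle v,u\rangle$ and $\hat g(s)=\int e^{sy}g(y)dy$. Then
\[
\int e^{\langle u,y\rangle}d\nu_v(y)=M_0(u)+w\Big[\cosh(\Delta s)-\hat g(s)\sum_la_le^{\tau_l(\|u\|^2-s^2)/2}\Big].
\]
By~\eqref{eq:extrap}, the last sum equals $1$ up to terms of degree at least $2D$. So we may take $h(s)=\cosh(\Delta s)-\hat g(s)$. Its coefficients of order less than $2t$ vanish. For $k\geq2t$, since $\tau\leq1\leq\Delta^2$,
\[
|h_k|\leq\Delta^k+2t^2B\tau^{k/2}\leq(1+2t^24^{t-1})\Delta^k\leq16^t\Delta^k .\qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:norm}}

Symmetrization is an orthogonal projection. Hence $\|F_k\|$ is the smallest norm of a tensor that represents the degree-$k$ part of $F$. Representing products by tensor products gives the first claim. The second follows from $\sum_{|\alpha|=k}\alpha!F_\alpha^2=k!\,\|F_k\|^2$ and $k!\leq D^k$. The third follows from $1/F=\sum_{j\geq0}(1-F)^j$. \qed

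\subsection{Proof of Theorem~\ref{thm:LB}(ii)}

Let $\eta:=\Delta\sqrt D\,(2D/p)^{1/4}$. By~\eqref{eq:facts}, $\eta^2\leq D^{-8}\theta^{1/(2t)}$. Write $u=(u_1,\ldots,u_n)$ and $s_j=\langle v,u_j\rangle$. Only the first $p$ coordinates of each $u_j$ appear below.

For an independent copy $v'$ of $v$, we have $\|\E v^{\otimes q}\|^2=\E\langle v,v'\rangle^q\leq(q/p)^{q/2}$. By symmetry of the coordinates, $\|\E[v_av^{\otimes q}]\|^2=\|\E v^{\otimes(q+1)}\|^2/p$ for $a\in[p]$. Thus, for any exponents $k_j$ with sum $q$,
\begin{equation}\label{eq:monomial}
\Big\|\E\prod_j(\Delta s_j)^{k_j}\Big\|_*\leq\eta^q,\qquad
\Big\|\E\Big[\Delta v_a\prod_j(\Delta s_j)^{k_j}\Big]\Big\|_*\leq\frac{\eta^{q+1}}{\sqrt p}.
\end{equation}
Both left-hand sides vanish when $q>D$. Next, the polynomial $\|u_j\|^2$ has $*$-norm $D\sqrt p$. So $\|M_0-1\|_*\leq e^{D\tau_D\sqrt p/2}-1\leq1/2$, and $\|1/M_0\|_*\leq2$.

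For a function $x$ of $(v,b_1,b_2)$, Lemma~\ref{lem:prior} gives
\[
\Phi_x:=\frac{\E[xe^{\langle u,X\rangle}]}{\prod_{j\geq3}M_0(u_j)}=\sum_{J\subset\{3,\ldots,n\}}\Phi_{x,J},\qquad
\Phi_{x,J}:=\E\Big[x\,e^{\Delta(b_1s_1+b_2s_2)}\prod_{j\in J}\frac{w\,h(s_j)}{M_0(u_j)}\Big].
\]
Since $h(0)=0$, the rows $j\geq3$ that occur in a monomial of $\Phi_{x,J}$ are exactly those of $J$. Distinct sets $J$ therefore give orthogonal tensors in each degree. Sets of the same size give tensors of the same norm. Hence the terms with $|J|=k$ sum to a series of $*$-norm at most $n^{k/2}\|\Phi_{x,J}\|_*$, for any one such $J$.

Now expand each $h(s_j)$ and apply~\eqref{eq:monomial}. Including the factor $\sqrt n$, each element of $J$ contributes at most
\[
\zeta:=2\sqrt n\,w\,16^t\sum_{k\geq2t}\frac{\eta^k}{k!}\leq\frac{8m}{\sqrt n}\,(16\eta^2)^t\leq128D^{-8},
\]
where we used $\sqrt\theta\leq\sqrt n/m$. Averaging over $b_1,b_2$ turns the two exponentials into hyperbolic sines or cosines, and we obtain
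\[
\|\Phi_1\|_*\leq\frac{\cosh^2\eta}{1-\zeta},\qquad
\|\Phi_{b_1b_2}\|_*\leq\frac{\sinh^2\eta}{1-\zeta},\qquad
\|\Phi_{X_{1,a}}\|_*\leq\frac{\eta}{\sqrt p}\cdot\frac{\sinh\eta\cosh\eta}{1-\zeta}.
\]
The constant term of $\Phi_1$ is $1$, so $\|\Phi_1-1\|_*=\|\Phi_1\|_*-1\leq1/2$. By~\eqref{eq:SW} and Lemma~\ref{lem:norm}, $\Corr(x)\leq\|\Phi_x/\Phi_1\|_*\leq2\|\Phi_x\|_*$. Both $\Corr^2(b_1b_2)$ and $\sum_{a\leq p}\Corr^2(X_{1,a})$ are therefore at most $9\eta^4\leq1/D$. \qed

\section{Proof of the upper bound}\label{sec:UBproof}

We use four classical inequalities. In the first two, $f$ is a polynomial of degree at most $r$ in a Gaussian vector.
\begin{itemize}
\item[(H)] Hypercontractivity \cite{Jan97}: $(\E\|f\|^q)^{1/q}\leq(q-1)^{r/2}(\E\|f\|^2)^{1/2}$ for $q\geq2$. The vector-valued case follows from the scalar one by Minkowski's inequality.
\item[(CW)] Anti-concentration \cite{CW01}: $\mathbb P\big(|f|\leq\epsilon^r(\E f^2)^{1/2}\big)\leq Cr\epsilon$ for real-valued $f\neq0$ and $\epsilon>0$.
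\item[(R)] The matrix Rosenthal inequality \cite[Theorem A.1]{CGT12}, combined with symmetrization: for independent centered symmetric $N\times N$ matrices $E_j$ and $q\geq2\vee\log N$,
\[
\Big(\E\big\|\textstyle\sum_jE_j\big\|_{op}^q\Big)^{1/q}\leq C\sqrt q\,\big\|\sum_j\E E_j^2\big\|_{op}^{1/2}+Cq\Big(\sum_j\E\|E_j\|_{op}^q\Big)^{1/q}.
\]
\item[(SSA)] Strong subadditivity \cite{LR73}: let $\varrho\succeq0$ have trace one on $(\R^d)^{\otimes t}$, and let $\mathsf H(I)$ be the von Neumann entropy of its marginal on the factors in $I$. Then $\mathsf H(I\cup\{a\})-\mathsf H(I)\leq\mathsf H(I'\cup\{a\})-\mathsf H(I')$ whenever $I'\subset I$ and $a\notin I$.
\end{itemize}

\subsection{Proof of Theorems~\ref{thm:UB} and~\ref{thm:finite}}\label{sec:final}

Split $Y$ into two independent copies $Y'$ and $Y''$ of variance $2$. For each $\rho\in[n]$, split $Y'$ into $Q$ copies, add independent noise to raise their variance to $\sigma^2=2Q\rho^2$, and divide by $\sigma$. Run the procedure for each $i$, each $m\geq d$ and each variant, with every $K\in[n]$ in variant (c). Multiply the outputs by $\sigma$. Together with the points $Y_i'$, they form a list $\mathcal L$ of at most $n^5$ points. Let $\hat X_i$ be an element of $\mathcal L$ closest to $Y_i''$.

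For $c\in\mathcal L$, the inequality $\|\hat X_i-Y_i''\|\leq\|c-Y_i''\|$ reads $\|\hat X_i-c\|^2\leq2\langle\hat X_i-c,Y_i''-c\rangle$. The list is independent of $Y''$. A union bound over $i$ and over pairs in $\mathcal L$ then shows that, with probability at least $1-n^{-2}$,
\[
\|\hat X_i-X_i\|\leq3\min_{c\in\mathcal L}\|c-X_i\|+C\sqrt L\qquad\text{for all }i .
\]
Fix $i$ and $m$. If $r_i(m)\geq\sqrt d$, the candidate $Y_i'$ suffices, since $\|Y_i'-X_i\|^2\leq CLd$ w.h.p. Otherwise, take $\rho=\lceil1\vee r_i(m)\rceil$. In the rescaled problem $|G|\geq m$, so Proposition~\ref{prop:core} applies. Its bounds are multiplied by $\sigma^2\leq CL^6(1+r_i(m)^2)$.

If $m^2<n$, all the announced rates equal $\sqrt d$, and the first bound of the proposition suffices. If $m^2\geq n$, variants (a) and (b) give Theorem~\ref{thm:UB}, and variant (c) gives Theorem~\ref{thm:finite}. A union bound over $(i,m)$ concludes. \qed

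\subsection{Proof of Proposition~\ref{prop:core}}

\paragraph{Step 1: dimensions.} Assume $m^2\geq n$, so that $\theta=\kappa^2/n\leq1$. We claim that
\begin{equation}\label{eq:dim}
\dim V_t^+\leq36\,\gamma^{2t}/\theta\qquad\text{and}\qquad\dim V_t^+\leq36n .
\end{equation}
For $t=1$, this follows from $d\theta\leq\gamma^2$ and $d\leq n$. Let $t\geq2$. We check the first bound in each variant.
\begin{itemize}
\item[(a)] We have $\dim V_t^+\leq\kappa^4\gamma^{-2t}$ and $\theta\kappa^4\leq\gamma^8\leq\gamma^{4t}$.
\item[(b)] By Lemma~\ref{lem:lift}, $\dim V_t^+\leq d^t\wedge(36\kappa^{2t/(t-1)}\gamma^{-2t})$. The inequality $\gamma\geq\Gamma_t$ says that $\theta d^t\leq\gamma^{2t}$ or $\theta\kappa^{2t/(t-1)}\leq\gamma^{4t}$.
\item[(c)] We have $\dim V_t^+\leq16K(K\wedge d)\leq\gamma^4/\theta$.
\end{itemize}
In all variants, we also have $\dim V_t^+\leq36\kappa^4\gamma^{-2t}$. The geometric mean of this bound and the first one is $36\kappa\sqrt n\leq36n$. This proves~\eqref{eq:dim}.

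Each order $t$ thus requires at most $2L$ halvings, and there are at most $2L$ rounds. The running time is polynomial, whether or not $|G|\geq m$, and $O(L^5)\leq Q$ copies are used. With probability at least $1-n^{-9}$, the conclusions of the lemmas hold at every call. In particular, $G\subset S_0$ in every round. We work on this event and consider the last round, in which no cut occurs.

\paragraph{Step 2: the bound $\sqrt d$.} The form $\langle y,y'\rangle$ has norm $\sqrt d$, and $\E\langle x_i+g^1,x_i+g^2\rangle=R^2$. Since $i\in G\subset F$, Lemma~\ref{lem:probe} gives $R^2\leq L^8\sqrt d$.

\paragraph{Step 3: accumulated error.} Let $m^2\geq n$, and suppose that $R^2\geq H^2L^{16}\gamma$ for some $H\geq1$. Consider a halving at order $t$ from dimension $N>N_t$. By~\eqref{eq:dim}, $\sqrt{nN}/m=\sqrt{\theta N}\leq6\gamma^t$. Moreover, either $n/(m\sqrt N)\leq\gamma^t$, or we are in variant (c) with $N>4K$ and this term is absent. By Lemma~\ref{lem:halve}, the halving increases $\varepsilon$ by at most
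\[
\frac{2t}R+\Big(\frac{L^{16}\gamma}{R^2}\Big)^{t/2}\leq\frac2H .
\]
Hence $\varepsilon(V_t)\leq\varepsilon(V_t^+)+4L/H$, and $\varepsilon(V_1^+)=0$.

In variants (a) and (c), $\varepsilon(V_t^+)\leq\varepsilon(V_{t-1})+\varepsilon(V_1)$. So $\varepsilon(V_T)\leq16L^2/H$, which is less than $1$ for $H=L^3$. In variant (b), Lemma~\ref{lem:lift} gives $\varepsilon(V_T)\leq8L^{2T-1}/H$, which is less than $1$ for $H=L^{2T}$. In that variant $T\leq1+\sqrt{L/\log L}$, so $H\leq L^2e^{2\sqrt{L\log L}}$.

But $V_T=\{0\}$, so $\varepsilon(V_T)=1$. This contradiction shows that $R^2<H^2L^{16}\gamma$ for these values of $H$. \qed

\subsection{Proof of Lemma~\ref{lem:center}}

Take a fresh copy $Y^0=X+Z^0$. Since $|S_0|\geq d$, w.h.p.
\begin{equation}\label{eq:noiseop}
\Big\|\sum_{j\in S_0}Z_j^0(Z_j^0)^\top\Big\|_{op}\leq CL|S_0| .
\end{equation}
Let $q=\lceil L\rceil$, and let $C_1$ be a large constant. We build nested sets $S_0\supset S_1\supset\cdots$. Let $c_k$ be the average of $Y^0$ over $S_k$, and let
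\[
B_k:=\frac1{C_1L|S_0|}\sum_{j\in S_k}(Y_j^0-c_k)(Y_j^0-c_k)^\top .
\]
Set $S_{k+1}=\Loc(S_k,W_k)$, where $W_0=I/d$ and $W_k=B_k^{q-1}/\tr B_k^{q-1}$ for $k\geq1$. We stop at $k=q^2+1$, or earlier if $B_k=0$, and return $(S_k,c_k)$. By~\eqref{eq:loc}, all these sets contain $G$.

A scatter matrix is smallest, in the semidefinite order, when it is centered at the average. This gives $B_{k+1}\preceq B_k$. It also allows us to replace $c_{k+1}$ by $X_i$, so that~\eqref{eq:loc} and~\eqref{eq:noiseop} yield
\[
\tr(W_kB_{k+1})\leq\frac{8b^2+2CL}{C_1L}\leq\frac13 .
\]
Let $\phi_k=\tr B_k^q$. The case $k=0$ gives $\phi_1\leq d^q$. For $k\geq1$, consider a unit eigenvector $y$ of $B_{k+1}$ with eigenvalue $\lambda$. By Jensen's inequality, $y^\top B_k^{q-1}y\geq(y^\top B_ky)^{q-1}\geq\lambda^{q-1}$. Therefore, using H\"older's inequality and $d^{1/q}\leq3$,
\[
\phi_{k+1}\leq\tr(B_k^{q-1}B_{k+1})\leq\tfrac13\tr B_k^{q-1}\leq\phi_k^{1-1/q}.
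\]
After $q^2$ such steps, $\log\phi_k\leq q^2e^{-q}\leq1$. So the final matrix satisfies $\|B_k\|_{op}\leq3$. We conclude by writing $X_j-c_k=(Y_j^0-c_k)-Z_j^0$ and using~\eqref{eq:noiseop} again. \qed

\subsection{Proof of Lemma~\ref{lem:probe}}

\paragraph{The routine.} Perform $\lceil CL\rceil$ independent trials. In each trial, take $r$ fresh copies, subtract $c$ from their rows to get $y_j^1,\ldots,y_j^r$, and draw standard Gaussian vectors $g^1,\ldots,g^r$. For $j\in S$, define
\[
\pi_{j,a}:=A(g^1,\ldots,g^a,y_j^{a+1},\ldots,y_j^r)\quad(0\leq a\leq r),\qquad
w_{j,a}:=A(g^1,\ldots,g^{a-1},\cdot\,,y_j^{a+1},\ldots,y_j^r)\in\R^d\quad(1\leq a\leq r).
\]
Then $\pi_{j,a-1}=\langle w_{j,a},y_j^a\rangle$ and $\pi_{j,a}=\langle w_{j,a},g^a\rangle$. The vector $w_{j,a}$ is independent of $(y_j^a,g^a)$.

Using one more fresh copy, compute $\Loc(S,ww^\top/\|w\|^2)$ for every nonzero vector $w=w_{j,a}$ of every trial. If one of these sets has size at most $|S_0|/2$, return it as a cut. Otherwise, return the set $F$ of those $j\in S$ for which $|\pi_{j,0}|\leq L^{2r}\|A\|$ in more than half of the trials.

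There are at most $n^2$ vectors $w$. With probability at least $1-n^{-17}$, \eqref{eq:loc} holds for all of them, and $|\langle w_{j,a},y_j^a-x_j\rangle|\leq b\|w_{j,a}\|$ in all trials. On this event a cut contains $G$. Assume from now on that there is no cut.

\paragraph{The set $F$ contains $G$.} Fix $w=w_{j,a}\neq0$. By Lemma~\ref{lem:center} and Markov's inequality, at most $|S_0|/4$ indices $l\in S$ satisfy $|\langle w,x_l\rangle|>C\sqrt L\|w\|$. The localized set has more than $|S_0|/2$ elements, so it contains an index that does not satisfy this inequality. By~\eqref{eq:loc}, $|\langle w,x_i\rangle|\leq C\sqrt L\|w\|$. For $j\in G$ we have $\|x_j-x_i\|\leq1$, and therefore
\[
|\pi_{j,a-1}|\leq C\sqrt L\,\|w_{j,a}\|\qquad\text{for all }a\in[r].
\]
Call a trial regular for $j$ if $|\pi_{j,r}|\leq3\|A\|$ and $|\pi_{j,a}|\geq\|w_{j,a}\|/(8r)$ for all $a\in[r]$. We have $\E\pi_{j,r}^2=\|A\|^2$, and $\pi_{j,a}$ is $\mathcal N(0,\|w_{j,a}\|^2)$ given $w_{j,a}$. So a trial is regular with probability at least $1-\frac19-\frac18>\frac34$. By Hoeffding's inequality, with probability at least $1-n^{-17}$, more than half of the trials are regular for each $j$. In a regular trial and for $j\in G$, we get $|\pi_{j,a-1}|\leq Cr\sqrt L\,|\pi_{j,a}|$ for all $a$. Hence
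\[
|\pi_{j,0}|\leq3\,(Cr\sqrt L)^r\|A\|\leq L^{2r}\|A\|,
\]
which shows that $j\in F$.

\paragraph{The moment bound on $F$.} Suppose that $(\E\pi_{j,0}^2)^{1/2}>L^{4r}\|A\|$. By (CW), each trial has $|\pi_{j,0}|\leq L^{2r}\|A\|$ with probability at most $Cr/L^2\leq1/4$. By Hoeffding's inequality, with probability at least $1-n^{-17}$, no such $j$ belongs to $F$. \qed

\subsection{Proof of Lemma~\ref{lem:halve}}

Identify $V$ with $\R^N$, and let $\Psi(y^1,\ldots,y^t)$ be the projection of $y^1\otimes\cdots\otimes y^t$ on $V$. Run $\mathrm{Probe}$ on the form
\[
A(y^1,\ldots,y^{2t})=\langle\Psi(y^1,\ldots,y^t),\Psi(y^{t+1},\ldots,y^{2t})\rangle,
\]
whose norm is $\sqrt N$. If it returns a cut, return that cut. Otherwise, condition on the set $F\supset G$.

\paragraph{Features.} Take $2t$ fresh copies, centered at $c$. For $j\in F$, let $f_j=\Psi(y_j^1,\ldots,y_j^t)$ and $f_j'=\Psi(y_j^{t+1},\ldots,y_j^{2t})$. These vectors are independent. The common mean $\bar f_j$ of $f_j$ and $f_j'$ is the projection of $x_j^{\otimes t}$ on $V$. Let $\Sigma_j=\E f_jf_j^\top$. Since $\E\langle f_j,f_j'\rangle^2=\tr\Sigma_j^2$, Lemma~\ref{lem:probe} gives $(\tr\Sigma_j^2)^{1/2}\leq L^{8t}\sqrt N$. Consequently,
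\begin{equation}\label{eq:feat}
\|\bar f_j\|^2\leq L^{8t}\sqrt N,\qquad \tr\Sigma_j\leq L^{8t}N .
\end{equation}
Set $\lambda=144L^{14t}n$ and $\delta=\frac1{12}\sqrt{N/n}\leq\frac12$. Define
\[
M=\sum_{j\in F}\bar f_j\bar f_j^\top,\qquad \hat M=\frac12\sum_{j\in F}\big(f_jf_j'^\top+f_j'f_j^\top\big),\qquad
\Lambda=\lambda I+\sum_{j\in F}\Sigma_j,\qquad \hat\Lambda=\lambda I+\sum_{j\in F}f_jf_j^\top .
\]
The routine returns the span $V'$ of the top $\lfloor N/2\rfloor$ eigenvectors of $U:=\hat M+2\delta\hat\Lambda$.

\paragraph{Concentration.} Let $\tilde f_j=\Lambda^{-1/2}f_j$ and $s=L^{-3t}\delta$. Then $\sum_j\E\tilde f_j\tilde f_j^\top\preceq I$, and $\E\|\tilde f_j\|^2\leq L^{8t}N/\lambda=s^2$. Each of the matrices $\Lambda^{-1/2}(\hat\Lambda-\Lambda)\Lambda^{-1/2}$ and $\Lambda^{-1/2}(\hat M-M)\Lambda^{-1/2}$ is a sum of independent centered matrices $E_j$.

For the first one, the Cauchy--Schwarz inequality and (H) give
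\[
\E E_j^2\preceq\E\big[\|\tilde f_j\|^2\tilde f_j\tilde f_j^\top\big]\preceq9^ts^2\,\E\tilde f_j\tilde f_j^\top .
\]
For the second one, the same final bound follows from $(B+B^\top)^2\preceq2(BB^\top+B^\top B)$ and independence. In both cases, (H) also gives $(\E\|E_j\|_{op}^q)^{1/q}\leq2(2q)^ts^2$. Apply (R) with $q=\lceil20L\rceil$, followed by Markov's inequality. W.h.p., both sums have operator norm at most
\[
C\big(\sqrt q\,3^ts+q(2q)^ts^2\big)\leq L^{3t}s=\delta .
\]
Thus $-\delta\Lambda\preceq\hat M-M\preceq\delta\Lambda$ and $\frac12\Lambda\preceq\hat\Lambda\preceq\frac32\Lambda$, so that
\begin{equation}\label{eq:sandwich}
M\preceq U\preceq M+4\delta\Lambda .
\end{equation}

\paragraph{The discarded eigenvalues.} By~\eqref{eq:feat}, $\tr M\leq L^{8t}n\sqrt N$ and $\tr(4\delta\Lambda)\leq8\delta\lambda N=96L^{14t}N\sqrt{nN}$. Let $\beta$ be the $(\lfloor N/2\rfloor+1)$-th largest eigenvalue of $U$. Since $U\succeq0$,
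\[
\beta\leq\frac{2\tr U}{N}\leq L^{15t}\Big(\frac n{\sqrt N}+\sqrt{nN}\Big).
\]
If there are at most $K<N/4$ groups, then $M$ has rank at most $K$. By~\eqref{eq:sandwich} and Weyl's inequality, $\beta$ is then at most the $(\lfloor N/2\rfloor+1-K)$-th largest eigenvalue of $4\delta\Lambda$. This gives $\beta\leq4\tr(4\delta\Lambda)/N\leq L^{15t}\sqrt{nN}$.

\paragraph{Conclusion.} Let $y$ be a unit vector of $V$ orthogonal to $V'$. By~\eqref{eq:sandwich},
\[
\sum_{j\in G}\langle y,x_j^{\otimes t}\rangle^2\leq y^\top My\leq\beta .
\]
So some $j\in G$ satisfies $|\langle y,x_j^{\otimes t}\rangle|\leq\sqrt{\beta/m}$. For $R\geq t$, we have $\|x_j^{\otimes t}-x_i^{\otimes t}\|\leq(R+1)^t-R^t\leq2tR^{t-1}$. Hence
\[
|\langle y,e^{\otimes t}\rangle|\leq\frac{2t}R+\sqrt{\frac{\beta}{mR^{2t}}}.
\]
This bounds the norm of the projection of $e^{\otimes t}$ on the orthogonal complement of $V'$ in $V$, and proves the lemma. \qed

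\subsection{Proof of Lemma~\ref{lem:lift}}

For $a\in[t]$, let $\Pi_a$ be the orthogonal projection of $(\R^d)^{\otimes t}$ that acts as the identity on factor $a$ and as the projection on $V$ on the other factors. The range of $\Pi_t$ is $V\otimes\R^d$. Let $\mathcal E=\sum_a(I-\Pi_a)$. Define $\mathrm{Lift}(V)$ as the span of those eigenvectors of the compression of $\mathcal E$ to $V\otimes\R^d$ whose eigenvalues are at most $1/(tL)$.

\paragraph{Approximation.} Write $\varepsilon=\varepsilon(V)$. For every $a$, $\|(I-\Pi_a)e^{\otimes t}\|=\varepsilon$. So $z=\Pi_te^{\otimes t}$ satisfies $\|(I-\Pi_a)z\|\leq2\varepsilon$, and $\langle z,\mathcal Ez\rangle\leq4t\varepsilon^2$. The distance from $z$ to $\mathrm{Lift}(V)$ is then at most $2t\sqrt L\,\varepsilon$. Therefore $\varepsilon(\mathrm{Lift}(V))\leq(1+2t\sqrt L)\varepsilon\leq L^2\varepsilon$.

\paragraph{Dimension.} We may assume that $N:=\dim\mathrm{Lift}(V)\geq1$. Let $\varrho$ be the projection on $\mathrm{Lift}(V)$ divided by $N$, so that $\mathsf H([t])=\log N$. For each $a$, $\tr(\varrho(I-\Pi_a))\leq\tr(\varrho\mathcal E)\leq1/(tL)$. Thus the marginal of $\varrho$ on $[t]\setminus\{a\}$ puts mass at most $1/(tL)$ outside $V$. Its entropy is at most the Shannon entropy of its diagonal in an orthonormal basis that extends a basis of $V$. This gives
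\[
\mathsf H([t]\setminus\{a\})\leq\log2+\log\dim V+\frac{(t-1)\log d}{tL}\leq\log(6\dim V).
\]
By (SSA), $\mathsf H([t])-\mathsf H([t]\setminus\{a\})\leq\mathsf H([a])-\mathsf H([a-1])$. Summing over $a$ yields $(t-1)\log N\leq t\log(6\dim V)$.

\paragraph{Computation.} An orthonormal basis of the range of $\Pi_a$ is obtained by inserting a coordinate vector at position $a$ into each basis tensor of $V$. The compression of $\Pi_a$ is determined by the inner products between this basis and the basis of $V\otimes\R^d$. Because the subspaces are nested, all these tensors are tensor trains with polynomially bounded ranks. Each inner product is computed in polynomial time by contracting one factor at a time \cite{Ose11}. \qed

\end{document}
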